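# Technical Note: Exact Distances to Tractable Classes for $\Sigma_2^P$ / $\Pi_2^P$-hardness of Argumentation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dvořák showed that several argumentation problems remain hard for the second level of the polynomial hierarchy on frameworks that become tractable when a few arguments are deleted. He left open how many deletions are needed. We determine the complexity of his five problems at every fixed distance to the acyclic, noeven, bipartite and (irreflexive) symmetric frameworks, and to every intersection of these classes. In particular, stage reasoning has its full complexity on frameworks that one deletion makes both acyclic and bipartite. At distances 1, 2 and 3 to the symmetric frameworks, credulous stage acceptance is complete for NP, for polynomial time with two parallel NP queries, and for $\Sigma_2^P$, respectively.

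## 1 Overview

This note continues the study in [4] of argumentation frameworks (AFs) that are close to one of four graph classes: acyclic (ACY), without even cycles (NOEVEN), bipartite (BIP), and symmetric without self-attacks (SYM). The distance to a class is the number of arguments that have to be deleted to reach it. The problems are skeptical acceptance under preferred semantics, and credulous and skeptical acceptance under semi-stable and stage semantics.

For preferred and semi-stable semantics, Ordyniak and Szeider [10] gave polynomial algorithms at each fixed distance to ACY and NOEVEN, and proved NP- or coNP-hardness at distance 1 to BIP and SYM; see also the journal version [6]. Dvořák [4] proved hardness for the second level at small distances, but seven entries of his table are only upper bounds on the distance required. Distances to larger classes, such as the AFs without odd cycles, are considered in [5]. We know of no later work that settles the seven entries.

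Table 1 settles them. Six of the bounds decrease, and the seventh is tight. Below the stated distances the problems belong to $P^{NP}$, so no entry can be lowered unless the polynomial hierarchy collapses.

| | acyclic | noeven | bipartite | symmetric |
|---|---|---|---|---|
| $Skept_{prf}$ | – | – | 1 | **2** ($\le 2$) |
| $Cred_{sem}$ | – | – | 1 | **1** ($\le 2$) |
| $Skept_{sem}$ | – | – | 1 | **1** ($\le 2$) |
| $Cred_{stg}$ | 1 | 0 | **1** ($\le 4$) | **3** ($\le 4$) |
| $Skept_{stg}$ | 1 | 0 | **1** ($\le 4$) | **3** ($\le 4$) |

Table 1: Least distance for second-level hardness. Bold entries are determined here, with the bounds of [4] in parentheses. A dash means polynomial time at every fixed distance [10].

Our main result, Theorem 7, is the finer classification in Table 2. It covers every fixed distance and every intersection of the four classes, both with and without self-attacks in the input.

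| class | problem | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|---|
| SYM, SYM∩BIP | $Skept_{prf}$ | in P | coNP | $\Pi_2^P$ | $\Pi_2^P$ |
| SYM, SYM∩BIP | $Cred_{sem}$ | in P | $\Sigma_2^P$ (†) | $\Sigma_2^P$ | $\Sigma_2^P$ |
| SYM | $Cred_{stg}$ | in P | NP | $P^{NP}_{\parallel[2]}$ | $\Sigma_2^P$ |
| SYM∩BIP | $Cred_{stg}$ | in P | NP | coDP | $\Sigma_2^P$ |
| BIP | $Skept_{prf}$ | in P | $\Pi_2^P$ | $\Pi_2^P$ | $\Pi_2^P$ |
| BIP | $Cred_{sem}$, $Cred_{stg}$ | in P | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| ACY, ACY∩BIP | $Cred_{stg}$ | in P | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| NOEVEN | $Cred_{stg}$ | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| NOEVEN, ACY, ACY∩BIP | $Skept_{prf}$, $Cred_{sem}$ | in P | in P | in P | in P |
| SYM∩ACY | all | in P | in P | in P | in P |

Table 2: Complexity at distance at most $k$, for fixed $k$. Entries other than "in P" denote completeness. $Skept_{sem}$ and $Skept_{stg}$ have the complexity complementary to that of the credulous problem. For inputs without self-attacks, (†) becomes NP and nothing else changes.

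Two parts of the table need the most work. The first is a single reduction for stage semantics whose instances have only cycles of length three and become acyclic and bipartite after one deletion. It strengthens Theorems 5, 6 and 7 of [4] simultaneously. The second is the analysis of stage semantics at distance 2 to SYM, where the complexity lies between the first two levels of the hierarchy.

The note has two further sections:

- Section 2 fixes the notation for AFs, graph classes and complexity classes.
- Section 3 contains the reductions and the matching upper bounds, for preferred, semi-stable and stage semantics in turn.

## 2 Preliminaries

We use the frameworks of Dung [2].

**Definition 1.** An *AF* $F=(A,R)$ consists of a finite set $A$ of arguments and a set $R\subseteq A\times A$ of attacks. We write $a\to b$ for $(a,b)\in R$, and $a\leftrightarrow b$ if both $a\to b$ and $b\to a$. Two distinct arguments are *neighbours* if at least one attacks the other. An AF without self-attacks is *irreflexive*. A set attacks whatever one of its members attacks. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and the arguments attacked by $S$. We say that $S$ *covers* the elements and the subsets of $S^+$.

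In constructions, an arrow with a set at one or both ends stands for all the corresponding attacks.

**Definition 2.** A set $S$ is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks every attacker of its members. The extensions of $F$ are as follows.

- *Stable* ($stb$): the conflict-free sets that cover $A$.
- *Preferred* ($prf$): the $\subseteq$-maximal admissible sets.
- *Semi-stable* ($sem$): the admissible sets whose range is $\subseteq$-maximal among the ranges of admissible sets.
- *Stage* ($stg$): the conflict-free sets whose range is $\subseteq$-maximal among the ranges of conflict-free sets.

Stable extensions are preferred, and $stb(F)\neq\emptyset$ implies $stb(F)=sem(F)=stg(F)$. We also need stage semantics with some arguments excluded.

**Definition 3.** For $B\subseteq A$, a set is *$B$-free* if it is conflict-free and disjoint from $B$. By $stg_B(F)$ we denote the $B$-free sets whose range is $\subseteq$-maximal among the ranges of $B$-free sets.

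The range of any $B$-free set is contained in the range of a member of $stg_B(F)$. Moreover:

(M) If $S\in stg_B(F)$, and $a\notin B$ is not self-attacking and has no neighbour in $S$, then $a\in S$.

Indeed, adding $a$ would otherwise enlarge the range. For $B=\emptyset$, this says that stage extensions are $\subseteq$-maximal conflict-free sets.

Given $F$ and an argument $a$, the problem $Cred_\sigma$ asks whether $a$ belongs to some member of $\sigma(F)$, and $Skept_\sigma$ asks whether it belongs to all members. On arbitrary AFs, $Cred_{sem}$ and $Cred_{stg}$ are $\Sigma_2^P$-complete, and $Skept_{prf}$, $Skept_{sem}$ and $Skept_{stg}$ are $\Pi_2^P$-complete (see [4, Table 2] and [7]). This supplies all our second-level upper bounds.

The class DP consists of the intersections of an NP language with a coNP language, and coDP consists of their complements. SAT-UNSAT asks, for two CNFs $\varphi_1,\varphi_2$, whether $\varphi_1$ is satisfiable and $\varphi_2$ is not. It is DP-complete [11]. The class $P^{NP}_{\parallel[2]}$ consists of the languages decidable in polynomial time with two non-adaptive NP queries. Hardness always refers to polynomial-time many-one reductions.

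**Definition 4.** Let $F-D$ be the AF obtained by deleting the arguments in $D$ and the attacks involving them. For a class $\mathcal G$, let $\mathcal G^k$ be the class of AFs $F$ such that $F-D\in\mathcal G$ for some $D$ with $|D|\le k$.

In the notation of [4], these are the AFs with $\mathrm{dist}_{\mathcal G}(F)\le k$. Cycles are always directed and simple. An AF is bipartite if its arguments can be partitioned into two conflict-free *sides*. As in [1], the class SYM consists of the symmetric *irreflexive* AFs. This agrees with the way distances are counted in [4]; the other convention is discussed after Theorem 2.

We have ACY ⊆ NOEVEN and NOEVEN∩BIP = ACY∩BIP, and SYM∩NOEVEN = SYM∩ACY is the class of AFs without attacks. Hence Table 2 lists all intersections. Since $k$ is fixed, our algorithms can find a suitable set $D$ by exhaustive search.

## 3 Technical Results

We consider CNFs $\varphi$ with a set $X$ of variables and a nonempty set $C$ of nonempty clauses. An *assignment* of a set of variables contains exactly one of the literals $x,\bar x$ for each of these variables. In particular, $X$ is the assignment making all variables true. A CNF is *monotone* if $C$ splits into a set $C_p$ of clauses with only positive literals and a set $C_n$ of clauses with only negative literals.

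Any CNF can be made monotone. For each variable $x$, replace $\bar x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\bar x\vee\bar x'$. We may further add a new variable $z_0$ to all positive clauses, and add the clause $\bar z_0$. The models of the original CNF are exactly the restrictions of the models of the new one.

Consequently, validity of $\Phi=\forall Y\exists Z\,\varphi$ is $\Pi_2^P$-complete even if $\varphi$ is monotone and *every positive clause contains a variable of $Z$*. All our QBFs have this form, with $X=Y\cup Z$. An assignment of $Y$ is *bad* if it does not extend to a model of $\varphi$.

For a CNF $\varphi$, let $K_\varphi$ be the AF on $X\cup\bar X\cup C$ with the attacks $x\leftrightarrow\bar x$ for $x\in X$ and $\ell\leftrightarrow c$ for each literal $\ell$ of a clause $c$. Every model of $\varphi$ is a stable extension of $K_\varphi$. Conversely, a conflict-free set of literals that attacks all clauses extends to a model. We have $K_\varphi\in\mathrm{SYM}$. If $\varphi$ is monotone, then $K_\varphi$ is also bipartite, with sides $X\cup C_n$ and $\bar X\cup C_p$.

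Our upper bounds use the following notation. If $F-D\in\mathrm{SYM}$, we put $N=A\setminus D$, and for $d\in D$ we let $I_d$ be the set of attackers of $d$ in $N$. A set $S$ is *safe* if it is conflict-free and attacks all of $I_d$ for every $d\in S\cap D$. In particular, conflict-free subsets of $N$ are safe.

**Lemma 1.** *Let $F-D\in\mathrm{SYM}$.*

1. *Every safe set is contained in a conflict-free set that covers $N$.*
2. *Every conflict-free set that covers $N$ is safe.*
3. *If $S$ is a $\subseteq$-maximal conflict-free set, then $N\setminus S^+\subseteq\bigcup_{d\in S\cap D}I_d$.*

*Proof.* (1) Let $S$ be safe, and let $W$ be a maximal conflict-free subset of $N\setminus S^+$. The set $S$ does not attack $W$. The set $W$ attacks no member of $S\cap N$, by symmetry, and no member of $S\cap D$, by safety. So $S\cup W$ is conflict-free. Every other argument of $N\setminus S^+$ has a neighbour in $W$ and is therefore attacked by $W$.

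(2) An attacker of the set lies outside it, so it can only be covered by being attacked.

(3) An argument $x\in N\setminus S^+$ has a neighbour in $S$, and this neighbour does not attack $x$. Hence it is attacked by $x$ and belongs to $D$. □

**Lemma 2.** *Let $F-\{v\}\in\mathrm{SYM}$. If $v$ attacks itself and has no other attacker, then $stg(F)=stb(F-\{v\})$. Otherwise $F$ has a stable extension.*

*Proof.* In the first case no conflict-free set covers $v$, so $stg(F)=stg(F-\{v\})$. The AF $F-\{v\}$ has a stable extension by Lemma 1(1). In the second case, either $v$ is unattacked or there is some $x\in I_v$. Then $\{v\}$ or $\{x\}$, respectively, is a safe set covering $v$, and Lemma 1(1) applies. □

The first-level lower bounds come from a variant of the reductions in [10].

**Reduction 1.** *For a monotone CNF $\varphi$, let $F^1_\varphi$ extend $K_\varphi$ by arguments $u,\bar u$ and the attacks $C\to u$ and $u\leftrightarrow\bar u$.*

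This AF is irreflexive, and $F^1_\varphi-\{u\}\in\mathrm{SYM}\cap\mathrm{BIP}$.

**Proposition 1.** *For $\sigma\in\{prf,sem,stg\}$, the following are equivalent:*

1. *$\varphi$ is satisfiable.*
2. *$u$ is credulously accepted in $F^1_\varphi$ under $\sigma$.*
3. *$\bar u$ is not skeptically accepted in $F^1_\varphi$ under $\sigma$.*

*Proof.* By Lemma 2 a stable extension exists, so $stb(F^1_\varphi)\subseteq\sigma(F^1_\varphi)\subseteq prf(F^1_\varphi)$. A model together with $u$ is stable. An admissible set containing $u$ contains no clause and attacks all clauses, so its literals extend to a model. Finally, $\bar u$ can be added to any admissible set without $u$. Thus each preferred extension contains exactly one of $u,\bar u$. □

We begin the classification with preferred semantics. At distance 1 to SYM, maximality can be tested by adding single arguments.

**Proposition 2.** *Let $F-\{v\}$ be symmetric. An admissible set $S$ of $F$ is preferred iff there is no $a\notin S$ such that $S\cup\{a\}$ is admissible.*

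*Proof.* Suppose that $T\supsetneq S$ is admissible. If $T\setminus S=\{v\}$, take $a=v$. Otherwise choose $a\in T\setminus(S\cup\{v\})$, taking an attacker of $v$ if possible. The set $S\cup\{a\}$ is conflict-free, and $a$ attacks all its attackers other than $v$. If $v\to a$, then $v\notin T$ and $T$ attacks $v$. By the choice of $a$, either $S$ or $a$ then attacks $v$. Hence $S\cup\{a\}$ is admissible. The other direction is immediate. □

The hardness constructions for preferred semantics are essentially Reductions 1 and 2 of [4]. We include them to verify the additional restrictions needed in Table 2.

**Reduction 2.** *For $\Phi=\forall Y\exists Z\,\varphi$, let $F^2_\Phi$ extend $K_\varphi$ by arguments $t,b$ and the attacks $C\to t$, $t\to b$ and $b\to C\cup Z\cup\bar Z$. In the split version, $b$ is replaced by two arguments, one for each side of $K_\varphi$. Each is attacked by $t$ and attacks the targets of $b$ on that side.*

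Both versions are irreflexive. We have $F^2_\Phi-\{t,b\}\in\mathrm{SYM}\cap\mathrm{BIP}$, and deleting $t$ makes the split version bipartite.

**Proposition 3.** *In both versions, $\Phi$ is valid iff $t$ belongs to every preferred extension.*

*Proof.* An admissible set containing a member of $C\cup Z\cup\bar Z$ must contain $t$. Hence no admissible set contains a clause, and therefore none contains $b$ or a copy of $b$. Admissible sets without $t$ are thus subsets of $Y\cup\bar Y$.

If $\Phi$ is valid, each such set is properly contained in a stable extension consisting of a model and $t$. If $\alpha$ is a bad assignment, then $\alpha$ is admissible and lies in a preferred extension. This extension omits $t$, as otherwise its literals would attack all clauses. □

**Theorem 1.** *$Skept_{prf}$ is coNP-complete on $\mathrm{SYM}^1$ and on $(\mathrm{SYM}\cap\mathrm{BIP})^1$. It is $\Pi_2^P$-complete on $(\mathrm{SYM}\cap\mathrm{BIP})^2$ and on $\mathrm{BIP}^1$. All of this also holds for irreflexive inputs.*

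*Proof.* On $\mathrm{SYM}^1$, a preferred extension omitting the given argument can be guessed and then checked in polynomial time by Proposition 2. Hardness follows from Propositions 1 and 3. □

The next construction serves for both semi-stable and stage semantics. As in [7], markers $m_\ell$ record the assignment of $Y$ in the range. The argument $q$ will make it possible to cover all clauses without satisfying $\varphi$. To keep the AF bipartite, it does so indirectly: by covering $f$, it frees $p$ to cover the negative clauses, while $Z$ covers the positive ones.

**Reduction 3.** *For $\Phi=\forall Y\exists Z\,\varphi$, put $M=\{m_\ell\mid \ell\in Y\cup\bar Y\}$. The AF $G_\Phi$ has the arguments*

$$X\cup\bar X\cup C\cup M\cup\{q,\bar q,p,\bar p,r,e,f\}$$

*and the attacks*

$$
\begin{aligned}
&\bar x\to x\quad(x\in X),\qquad \ell\to c\quad(\ell\text{ occurs in }c\in C),\qquad \ell\to m_\ell\quad(\ell\in Y\cup\bar Y),\\
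&\bar Z\cup\{\bar q,r\}\to q,\qquad r\to e,\qquad \{q,\bar p\}\to f,\qquad \bar p\to p,\qquad p\to C_n .
\end{aligned}
$$

*Let $\hat G_\Phi$ be obtained by making all attacks mutual, and put $B=C\cup M\cup\{e,f\}$.*

Both AFs are bipartite, with sides

$$
\begin{aligned}
A_1&=X\cup C_n\cup\{m_{\bar y}\mid y\in Y\}\cup\{q,\bar p,e\},\\
A_2&=\bar X\cup C_p\cup\{m_y\mid y\in Y\}\cup\{\bar q,p,r,f\}.
\end{aligned}
$$

Every attack of $G_\Phi$ goes from an earlier to a later set in the list $\bar X\cup\{\bar q,\bar p,r\}$, $X\cup\{q,p\}$, $B$. Hence $G_\Phi$ is acyclic, and the members of $B$ attack nothing in $G_\Phi$.

**Proposition 4.** *For $G\in\{G_\Phi,\hat G_\Phi\}$, the following are equivalent:*

1. *$\Phi$ is valid.*
2. *No member of $stg_B(G)$ contains $q$.*
3. *Every member of $stg_B(G)$ contains $\bar q$.*

*Proof.* (1) ⇒ (2). Let $S$ be $B$-free with $q\in S$. Extend $S\cap(Y\cup\bar Y)$ to an assignment $\alpha$ of $Y$, and extend $\alpha$ to a model $\gamma$. The set $T=\gamma\cup\{\bar q,\bar p,r\}$ is $B$-free and covers

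$$C\cup Z\cup\{q,\bar q,p,\bar p,r,e,f\}.$$

The remaining arguments are those in $Y\cup\bar Y\cup M$ and in $\bar Z$. All attackers of $Y\cup\bar Y\cup M$ lie in $Y\cup\bar Y\cup B$. So if $S$ covers an argument of $Y\cup\bar Y\cup M$, then $\alpha$ covers it too. In $\hat G_\Phi$, the set $T$ covers $\bar Z$. In $G_\Phi$, the arguments of $\bar Z$ are unattacked and attack $q$, so $S$ covers none of them.

In both cases $S^+\subseteq T^+$. The inclusion is strict because $e\notin S^+$: we have $e\in B$, and its only attacker $r$ is a neighbour of $q$. Hence $S\notin stg_B(G)$.

(2) ⇒ (1). Suppose that $\alpha$ is bad. The set $S=\alpha\cup Z\cup\{q,p\}$ is $B$-free. It covers $f$, all clauses, and all $m_\ell$ with $\ell\in\alpha$. Choose $T\in stg_B(G)$ with $S^+\subseteq T^+$. Since $m_\ell\in B$ has $\ell$ as its only attacker, $\alpha\subseteq T$.

By (2) we have $q\notin T$. As $T$ covers $f$, it follows that $\bar p\in T$ and hence $p\notin T$. Every clause is therefore attacked by a literal in $T$. These literals extend to a model containing $\alpha$, a contradiction.

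(2) ⇔ (3). This follows from (M), since $q$ is the only neighbour of $\bar q$. □

For semi-stable semantics, we exclude $B$ by means of an attacker against which there is no defence, as in Reductions 3 and 4 of [4].

**Reduction 4.** *Let $F^4_\Phi$ extend $\hat G_\Phi$ by an argument $g$ and the attacks $g\to g$ and $g\to B$. In the irreflexive version, the self-attack is replaced by a cycle $g\to h\to h'\to g$ through two new arguments.*

**Proposition 5.** *In both versions, the semi-stable extensions are exactly the members of $stg_B(\hat G_\Phi)$.*

*Proof.* No admissible set contains a new argument. This is clear for a self-attacking $g$. In the three-cycle, the only possible defender of an argument is the argument it attacks on the cycle. Consequently no admissible set attacks $g$, and all admissible sets avoid $B$.

Conversely, a $B$-free set of $\hat G_\Phi$ is attacked only from within $\hat G_\Phi$, so it is admissible by symmetry. The new arguments do not change its range. □

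**Theorem 2.** *$Cred_{sem}$ is $\Sigma_2^P$-complete and $Skept_{sem}$ is $\Pi_2^P$-complete on $(\mathrm{SYM}\cap\mathrm{BIP})^1$. For irreflexive inputs, the same holds on $\mathrm{BIP}^1$ and on $(\mathrm{SYM}\cap\mathrm{BIP})^2$. For irreflexive inputs from $\mathrm{SYM}^1$, or from $(\mathrm{SYM}\cap\mathrm{BIP})^1$, the two problems are NP-complete and coNP-complete, respectively.*

*Proof.* We have $F^4_\Phi-\{g\}=\hat G_\Phi\in\mathrm{SYM}\cap\mathrm{BIP}$. The irreflexive version becomes bipartite when $g$ is deleted, and also symmetric when $h$ is deleted as well. Propositions 4 and 5 give second-level hardness.

For irreflexive $F\in\mathrm{SYM}^1$, Lemma 2 gives $sem(F)=stb(F)$, and stability can be checked in polynomial time. Proposition 1 gives the matching lower bounds. □

If self-attacks were allowed in the definition of SYM, the class would itself be hard for semi-stable and stage semantics. Indeed, making all of $B$ self-attacking in $\hat G_\Phi$ turns both sets of extensions into $stg_B(\hat G_\Phi)$. Theorem 1 would be unaffected, since Proposition 2 uses only symmetry.

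We now turn to stage semantics. Here defence plays no role, so $B$ has to be excluded through conflicts.

**Reduction 5.** *Let $F^5_\Phi$ extend $G_\Phi$ by arguments $v,w_1,w_2$ and the attacks*

$$B\to v,\qquad v\to\{w_1,w_2\},\qquad w_1\to B\cap A_1,\qquad w_2\to B\cap A_2 .$$

**Proposition 6.** *The following are equivalent:*

1. *$\Phi$ is valid.*
2. *$q$ is not credulously accepted in $F^5_\Phi$ under stage semantics.*
3. *$\bar q$ is skeptically accepted in $F^5_\Phi$ under stage semantics.*

*Proof.* First, a conflict-free set covers $\{v,w_1,w_2\}$ iff it contains $v$. Indeed, a set without $v$ can cover $w_1$ and $w_2$ only by containing both. It then avoids $B$ and does not cover $v$.

The conflict-free sets containing $v$ are the sets $S\cup\{v\}$ with $S$ a $B$-free set of $G_\Phi$. The range of such a set consists of $v,w_1,w_2$ and the range of $S$ in $G_\Phi$. By the first paragraph, only a set containing $v$ can have a larger range. So the stage extensions containing $v$ are exactly the sets $S\cup\{v\}$ with $S\in stg_B(G_\Phi)$.

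Next, let $S$ be conflict-free with $q\in S$ and $v\notin S$. The set $T_0=(S\setminus\{q\})\cup\{\bar q\}$ is conflict-free. It covers $S^+\setminus\{f\}$, because $\bar q$ attacks $q$ and $q$ attacks only $f$. Put $T=T_0$ if $T_0$ attacks $f$, and $T=T_0\cup\{f\}$ otherwise. As $f$ attacks only $v$, the set $T$ is conflict-free. It covers $S^+$ and also $\bar q$, which $S$ does not cover. So $S$ is not a stage extension.

Thus every stage extension containing $q$ contains $v$, and (1) ⇔ (2) follows from Proposition 4. Finally, (2) ⇔ (3) follows from (M). □

**Theorem 3.** *$Cred_{stg}$ is $\Sigma_2^P$-complete and $Skept_{stg}$ is $\Pi_2^P$-complete on $(\mathrm{ACY}\cap\mathrm{BIP})^1$, even for AFs in which every cycle has length three.*

*Proof.* The AF $F^5_\Phi-\{v\}$ is acyclic, since it arises from $G_\Phi$ by adding two unattacked arguments. It is bipartite with sides $A_1\cup\{w_2\}$ and $A_2\cup\{w_1\}$. Every cycle of $F^5_\Phi$ passes through $v$, and the members of $B$ attack only $v$. Hence every cycle has the form $v\to w_i\to b\to v$ with $b\in B$. Now apply Proposition 6. □

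It remains to treat stage semantics near SYM. We consider the distances 1, 3 and 2, in this order.

**Theorem 4.** *$Cred_{stg}$ is NP-complete and $Skept_{stg}$ is coNP-complete on $\mathrm{SYM}^1$ and on $(\mathrm{SYM}\cap\mathrm{BIP})^1$, also for irreflexive inputs.*

*Proof.* By Lemma 2, stage extensions can be recognised in polynomial time. Hardness follows from Proposition 1. □

For an AF $G$ and a set $B$ of its arguments, let $G\langle B\rangle$ extend $G$ by new arguments $u,v$ and the attacks

$$u\to v,\qquad v\to B,\qquad B\to u.$$

This is an irreflexive variant of a gadget in Reduction 6 of [4].

**Lemma 3.** *A conflict-free set of $G\langle B\rangle$ covers both $u$ and $v$ iff it contains $u$. The stage extensions containing $u$ are the sets $S\cup\{u\}$ with $S\in stg_B(G)$.*

*Proof.* A conflict-free set that covers $v$ and omits $u$ contains $v$. It therefore avoids $B$ and does not cover $u$. The conflict-free sets containing $u$ are the sets $S\cup\{u\}$ with $S$ a $B$-free set of $G$. Their range consists of $u,v$ and the range of $S$ in $G$. Both claims follow. □

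**Reduction 6.** *For $\Phi=\forall Y\exists Z\,\varphi$, let $H_\Phi$ extend $K_\varphi$ by the arguments $M\cup\{q,\bar q\}$ and the attacks $\bar q\to q$, $q\to C$, and $\ell\leftrightarrow m_\ell$ for $\ell\in Y\cup\bar Y$. Put $B'=C\cup M$ and $F^6_\Phi=H_\Phi\langle B'\rangle$.*

This AF is irreflexive, and $F^6_\Phi-\{u,v,q\}\in\mathrm{SYM}\cap\mathrm{BIP}$.

**Proposition 7.** *The following are equivalent:*

1. *$\Phi$ is valid.*
2. *$q$ is not credulously accepted in $F^6_\Phi$ under stage semantics.*
3. *$\bar q$ is skeptically accepted in $F^6_\Phi$ under stage semantics.*

*Proof.* The conflict-free set $X\cup\{v,\bar q\}$ covers everything except $u$. For any clause $c$, Lemma 1(1) with $D=\{u,v,q\}$ extends $\{c,\bar q\}$ to a conflict-free set that covers everything except $v$.

By Lemma 3, a stage extension without $u$ fails to cover $u$ or $v$. Its range is therefore contained in one of these two ranges, and so equals it. In particular, it covers the unattacked argument $\bar q$. It thus contains $\bar q$ and omits $q$. By Lemma 3 again, $q$ is credulously accepted iff it lies in a member of $stg_{B'}(H_\Phi)$. We work in $H_\Phi$ from now on.

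Let $\Phi$ be valid, and let $S$ be $B'$-free with $q\in S$. Choose a model $\gamma\supseteq S\cap(Y\cup\bar Y)$. The $B'$-free set $\gamma\cup\{\bar q\}$ covers everything except the markers $m_\ell$ with $\ell\notin\gamma$. The set $S$ covers none of these markers, and it does not cover $\bar q$. Hence $S\notin stg_{B'}(H_\Phi)$.

Let $\alpha$ be bad, and choose $T\in stg_{B'}(H_\Phi)$ whose range contains that of $\alpha\cup\{q\}$. The markers force $\alpha\subseteq T$. The set $T$ attacks all clauses, which its literals alone cannot do. So $q\in T$.

This proves (1) ⇔ (2), and (M) gives (2) ⇔ (3). □

**Theorem 5.** *$Cred_{stg}$ is $\Sigma_2^P$-complete and $Skept_{stg}$ is $\Pi_2^P$-complete on $(\mathrm{SYM}\cap\mathrm{BIP})^3$, also for irreflexive inputs.*

*Proof.* Apply Proposition 7, with the deletion set $\{u,v,q\}$. □

We next show that two deletions are not enough. Let $F-D\in\mathrm{SYM}$, where $D=\{u,v\}$ has two elements. For $d\in D$, we write $d'$ for the other element. We use three notions.

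- An argument $d\in D$ is *dominant* if it attacks $d'$ but not itself.
- A *seed* is a safe set of size at most two that covers an element of $D$. It is *full* if it covers $D$.
- The set $J$ consists of the dominant arguments and the members of all seeds.

All of these can be computed in polynomial time.

**Lemma 4.** *Suppose that $F$ has a seed but no full seed.*

1. *The sets $I_u$ and $I_v$ are disjoint, and $x\leftrightarrow y$ for all $x\in I_u$, $y\in I_v$.*
2. *Every conflict-free set that covers $D$ contains a dominant argument.*
3. *Every stage extension that does not cover $D$ covers $N$.*
4. *Every stage extension $S$ satisfies $S\cap N\subseteq J$. Every stable extension is contained in $J$.*
5. *If $stb(F)=\emptyset$, then every argument of $J$ lies in a stage extension.*
6. *If $stb(F)=\emptyset$, then an argument of $D\setminus J$ lies in a stage extension iff it lies in a safe set.*

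*Proof.*

1. Otherwise there are $x\in I_u$ and $y\in I_v$, possibly equal, such that $\{x,y\}$ is conflict-free. This set is a full seed.

2. Suppose that a conflict-free set $S$ covers $D$ and contains no dominant argument. If $S\cap D=\emptyset$, then $S$ meets both $I_u$ and $I_v$, contrary to (1).

   If $S\cap D=\{d\}$, then $d$ does not attack $d'$, so $S$ contains some $y\in I_{d'}$. By (1), $y$ attacks all of $I_d$. Thus $\{d,y\}$ is a full seed, a contradiction.

   If $D\subseteq S$, there are no attacks within $D$. Let $d\in D$ and $x\in I_d$. By (1), $x$ does not attack $d'$. If $d'$ did not attack $x$, then $\{d',x\}$ would be a set of the kind just excluded. So $d'$ attacks all of $I_d$, for both choices of $d$. Then $D$ is a full seed, again a contradiction.

3. Let $S$ be a stage extension with $d'\notin S^+$, and suppose that $x\in N\setminus S^+$. Lemma 1(3) gives $x\in I_d$. By Lemma 1(1), $\{x\}$ extends to a conflict-free set that covers $N\cup\{d\}$. Its range properly contains $S^+$, which is impossible.

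4. A seed extends to a conflict-free set whose range properly contains $N$. Hence every stage extension $S$ covers an element of $D$. Let $x\in S\cap N$. If some $y\in I_u\cup I_v$, possibly $x$ itself, is not attacked by $x$, then $\{x,y\}$ is a seed. Otherwise $x$ attacks all of $I_u\cup I_v$, and $S$ avoids this set. To cover an element of $D$, the set $S$ must then contain some $d\in D$, and $\{x,d\}$ is a seed. In both cases $x\in J$.

   A stable extension is a stage extension. By (2) it contains a dominant argument $d$, and it therefore omits $d'$.

5. A seed extends to a conflict-free set that leaves at most one argument uncovered. As there is no stable extension, this set is a stage extension.

   Now let $d$ be dominant, and let $S$ be a maximal conflict-free set containing $d$. It covers $D$, so $A\setminus S^+\subseteq I_d$ by Lemma 1(3). Choose a stage extension $T$ with $S^+\subseteq T^+$. If $d\notin T$, then Lemma 1(3) also gives $A\setminus T^+\subseteq I_{d'}$. Since $I_d\cap I_{d'}=\emptyset$, the set $T$ would be stable. Hence $d\in T$.

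6. Let $d\in D\setminus J$. A safe set containing $d$ extends to a conflict-free set that covers $N\cup\{d\}$. As in (5), this is a stage extension. Conversely, let $S$ be a stage extension containing $d$. The argument $d$ is not dominant, and if $d'$ is dominant, then $d'\notin S$. By (2), $S$ does not cover $D$. By (3) it covers $N$, so it is safe by Lemma 1(2). □

**Proposition 8.** *On $\mathrm{SYM}^2$, both $Cred_{stg}$ and $Skept_{stg}$ are in $P^{NP}_{\parallel[2]}$. On $(\mathrm{SYM}\cap\mathrm{BIP})^2$, the former is in coDP and the latter is in DP.*

*Proof.* We decide, for a given $Q\subseteq A$, whether some stage extension meets $Q$. Credulous acceptance of $a$ is the case $Q=\{a\}$. A self-attacking argument is never skeptically accepted. By (M), any other argument fails to be skeptically accepted iff some stage extension meets the set of its neighbours.

We may assume $|A|\ge2$ and, by enlarging the deletion set, $|D|=2$. Consider the following NP statements:

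- $E_1$: there is a stable extension.
- $E_2$: some stable extension meets $Q$.
- $E_3$: some safe set meets $Q\cap D$.

In polynomial time we determine which of the following cases applies.

(a) *There is a full seed.* It extends to a stable extension by Lemma 1(1), so the answer is $E_2$.

(b) *There is no seed.* Then $I_u=I_v=\emptyset$ and both $u$ and $v$ attack themselves, since otherwise there would be a seed of size one. Hence $stg(F)=stg(F-D)$. By Lemma 1(1), each argument of $N$ lies in a stable extension of $F-D$. The answer is yes iff $Q\cap N\ne\emptyset$.

(c) *Lemma 4 applies and $Q\cap J\neq\emptyset$.* By Lemma 4(5), the answer is $E_2\vee\neg E_1$.

(d) *Lemma 4 applies and $Q\cap J=\emptyset$.* By Lemma 4(4) and (6), the answer is $E_3\wedge\neg E_1$.

Two parallel queries suffice in every case, which proves the first claim.

Now let $F-D$ also be bipartite. We show that (d) then reduces to a single NP statement. If no argument is dominant, then $E_1$ is false by Lemma 4(2). If all members of $Q\cap D$ attack themselves, then $E_3$ is false. Otherwise we may assume that $u\in Q$, that $u$ does not attack itself, and that $v$ is the only dominant argument.

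Since $u\notin J$, the set $\{u\}$ is not a seed, and so $I_u\ne\emptyset$. By Lemma 4(1), all of $I_v$ lies on one side of $F-D$. Let $W$ consist of $v$ and all arguments on the other side that are not neighbours of $v$. This set is conflict-free and covers $D$.

If $W$ is safe, it extends to a stable extension. Conversely, a stable extension contains $v$ by Lemma 4(2), and it omits $u$. It attacks all of $I_v$, and each of its members that attacks an argument of $I_v$ belongs to $W$. So $W$ is safe. Thus $E_1$ can be decided in polynomial time.

In each of the four cases, the answer is now a disjunction of an NP statement and a coNP statement. This proves the second claim. □

Cases (c) and (d) each give rise to a lower bound.

**Reduction 7.** *Let $\varphi_1,\varphi_2$ be CNFs with disjoint variable sets $X_1,X_2$ and clause sets $C_1,C_2$. We construct two AFs.*

- *Take a new variable $s$. Add $s$ to every clause of $\varphi_1$ and $\bar s$ to every clause of $\varphi_2$. Make the conjunction of these clauses monotone, obtaining a CNF $\psi$ with variables $X$ and clauses $C$. Put $F^7=K_\psi\langle C\rangle$.*
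- *Let $\tilde F^7$ extend the disjoint union of $K_{\varphi_1}$ and $K_{\varphi_2}$ by arguments $u,\bar u,v$ and the attacks*

$$C_1\leftrightarrow C_2,\qquad C_1\to u,\qquad C_2\to v,\qquad u\to C_2\cup\{\bar u\},\qquad v\to C_1\cup\{u\}.$$

Both AFs are irreflexive. We have $F^7-\{u,v\}\in\mathrm{SYM}\cap\mathrm{BIP}$ and $\tilde F^7-\{u,v\}\in\mathrm{SYM}$.

**Proposition 9.** *Under stage semantics, the following are equivalent:*

1. *$\varphi_1$ is satisfiable and $\varphi_2$ is unsatisfiable.*
2. *$s$ is not credulously accepted in $F^7$.*
3. *$\bar s$ is skeptically accepted in $F^7$.*
4. *$u$ is credulously accepted in $\tilde F^7$.*
5. *$\bar u$ is not skeptically accepted in $\tilde F^7$.*

*Proof.* (1) ⇔ (2) ⇔ (3). The formula $\psi$ has a model containing $\bar s$ iff $\varphi_1$ is satisfiable. It has a model containing $s$ iff $\varphi_2$ is satisfiable. By Lemma 3, a stable extension of $F^7$ contains $u$, and hence no clause. So the stable extensions are exactly the sets $\gamma\cup\{u\}$ with $\gamma$ a model of $\psi$.

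If $\psi$ is satisfiable, these sets are the stage extensions, and each of (1), (2), (3) holds iff $\varphi_2$ is unsatisfiable. If $\psi$ is unsatisfiable, then $X\cup\{v\}$ is a stage extension, because it covers everything except $u$. In this case all three statements are false.

(1) ⇔ (4). Every stable extension of $\tilde F^7$ contains $v$. Otherwise it contains a clause of $C_2$. This clause excludes $u$ and all of $C_1$, leaving $u$ uncovered. A stable extension therefore contains neither $u$ nor any clause, and its literals attack all of $C_2$. Conversely, if $\gamma_2$ is a model of $\varphi_2$, then $X_1\cup\gamma_2\cup\{v,\bar u\}$ is stable. Hence a stable extension exists iff $\varphi_2$ is satisfiable, and in that case both (1) and (4) are false.

Let $\varphi_2$ be unsatisfiable. If $\gamma_1$ is a model of $\varphi_1$, then $\gamma_1\cup X_2\cup\{u\}$ is conflict-free and covers everything except $v$. It is thus a stage extension.

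Conversely, let $S$ be a stage extension containing $u$. It contains neither $v$ nor any clause, so it does not cover $v$. By Lemma 1(1), any clause of $C_1$ lies in a conflict-free set that covers all arguments other than $v$. By maximality, $S$ covers these arguments as well. Its literals therefore attack all of $C_1$, and $\varphi_1$ is satisfiable.

(4) ⇔ (5). This follows from (M), since $u$ is the only neighbour of $\bar u$. □

**Theorem 6.** *On $\mathrm{SYM}^2$, both $Cred_{stg}$ and $Skept_{stg}$ are $P^{NP}_{\parallel[2]}$-complete. On $(\mathrm{SYM}\cap\mathrm{BIP})^2$, $Cred_{stg}$ is coDP-complete and $Skept_{stg}$ is DP-complete. All of this also holds for irreflexive inputs.*

*Proof.* Proposition 8 gives membership. Proposition 9 gives hardness on $(\mathrm{SYM}\cap\mathrm{BIP})^2$. It also shows that on irreflexive AFs in $\mathrm{SYM}^2$, each of the two problems is both DP-hard and coDP-hard. Such a problem is $P^{NP}_{\parallel[2]}$-hard by the standard mind-change argument (cf. [8, 9]), which we recall.

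On a given input, a machine with two parallel queries computes the queries and a table $\tau:\{0,1\}^2\to\{0,1\}$. It accepts iff $\tau(a)=1$, where $a$ is the vector of correct answers. Order $\{0,1\}^2$ componentwise. Let $m\in\{0,1,2\}$ be the largest number of times that $\tau$ changes its value along an increasing chain that starts at $00$ and has all its elements $\le a$.

Extending an optimal chain to $a$ adds no change, so $\tau(a)\neq\tau(00)$ iff $m=1$. The statements $m\ge1$ and $m\ge2$ are in NP: guess a chain and certificates for the ones in its last vector. Hence $m=1$ is a DP statement. If $\tau(00)=0$, we reduce this statement to our problem by DP-hardness. If $\tau(00)=1$, we reduce its negation by coDP-hardness. As $\tau(00)$ is computable in polynomial time, this is a many-one reduction. □

We can now collect the results.

**Theorem 7.** *Let $\mathcal G$ be an intersection of one or more of the classes ACY, NOEVEN, BIP and SYM, and let $k\ge0$ be fixed. The complexity of $Skept_{prf}$, $Cred_{sem}$, $Skept_{sem}$, $Cred_{stg}$ and $Skept_{stg}$ on $\mathcal G^k$, and on the irreflexive AFs in $\mathcal G^k$, is as stated in Table 2.*

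*Proof.* Hardness is preserved when $\mathcal G$ or $k$ is enlarged. The AFs in Theorem 3 are irreflexive and belong to NOEVEN. Thus Theorems 1–6 give all the completeness entries.

In each of ACY, BIP and SYM, the preferred and stable extensions coincide, and credulous and skeptical acceptance for them are decidable in polynomial time [1, 2, 3]. As preferred extensions always exist, these are also the semi-stable and the stage extensions. This gives the entries for $k=0$ for these classes and their intersections.

By [10, Theorem 2], credulous and skeptical acceptance under preferred and semi-stable semantics are in P on $\mathrm{NOEVEN}^k$ for each fixed $k$. This covers the subclasses of NOEVEN as well.

Finally, suppose that $F-D$ has no attacks and $|D|\le k$. A maximal conflict-free set $S$ then consists of $S\cap D$ and all arguments outside $D$ that have no neighbour in $S\cap D$. There are at most $2^k$ such sets, and comparing their ranges yields all stage extensions in polynomial time. □
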